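\documentclass[12pt, reqno]{amsart}

\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\I{\mathbf{I}}
\def\FI{\mathcal{I}}
\def\1{\mathbf{1}}
\def\V{\tilde{V}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title[The limits of tuning Perron Rank]{Perron Rank asymptotically recovers at most half of the information HodgeRank loses to i.i.d.\ symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Perron family ranks $n$ items by the principal eigenvector of the $k$-th Hadamard power of a comparison matrix. It runs from HodgeRank at $k=0$ to Tropical Rank at $k=\infty$. We determine how much is gained by tuning $k$ when the additive comparisons carry i.i.d.\ symmetric noise with finite variance $\sigma^2$ and finite Fisher information $\FI$. As $n\to\infty$, the least squared error in the family converges in probability to an explicit constant $\rho^*$, even if $k$ is chosen with knowledge of the data and the true scores. HodgeRank has limiting precision $1/\sigma^2$, other methods come arbitrarily close to $\FI$, and we prove that $1/\rho^*\le(1/\sigma^2+\FI)/2$. Tuning therefore closes at most half of the gap. A family of log-concave densities shows that one half is sharp.
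\end{abstract}
\maketitle

Let $v(X)$ be the principal eigenvector of a positive $n\times n$ matrix $X$. Let $\1$ be the all-one vector, $\Pi$ the orthogonal projection onto $\1^\perp$, and $\|\cdot\|$ the Euclidean norm. The \emph{Perron family} assigns to a skew-symmetric matrix $A$ the score vectors
$$\V_k(A):=\frac1k\log v([\exp(kA_{ij})])\in\R^n/\R\1,\qquad 0<k<\infty.$$
Tran \cite{tran} proved that as $k\to0$ they converge to the HodgeRank vector $\V_0(A):=A\1/n$. As $k\to\infty$ they converge to the max-plus eigenvector $\V_\infty(A)$, provided that it is unique \cite{abg}.

Suppose that $A=[s_i-s_j]+Z$, where $s\in\R^n$ is the true score and $Z$ is skew-symmetric noise. \emph{Throughout, the $Z_{ij}$ with $i<j$ are independent copies of a random variable $\xi$, whose density $f$ is even, absolutely continuous and independent of $n$, and satisfies}
$$\sigma^2:=\E\xi^2<\infty,\qquad \FI:=\int_{f>0}\frac{(f')^2}{f}<\infty.$$
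For $n\ge3$ the max-plus eigenvector is then almost surely unique \cite{nmt}. The \emph{loss} of a ranking method $T$ is $\|\Pi(T(A)-s)\|^2$, and its \emph{precision} is the reciprocal of the loss. Write $L_n(k)$ for the loss of $\V_k$. With $M(k):=\E e^{k\xi}$, put
$$\rho(0):=\sigma^2,\qquad \rho(k):=\frac{1}{k^2}\Big(\frac{M(2k)}{M(k)^2}-1\Big),\qquad \rho^*:=\inf_{0\le k<\infty}\rho(k),$$
where $\rho(k):=\infty$ if $M(2k)=\infty$. We first find the least loss available anywhere in the family.

\begin{thm}\label{thm:oracle}
As $n\to\infty$,
$$\inf_{0\le k\le\infty}L_n(k)\longrightarrow\rho^*\quad\text{in probability.}$$
For each fixed finite $k$ with $\rho(k)<\infty$, we have $L_n(k)\to\rho(k)$ in probability. For each $R$ there is a finite $K$ such that $\PP(\inf_{K\le k\le\infty}L_n(k)\ge R)\to1$.
\end{thm}

The question comes from the \emph{score recovery problem}. The family contains Saaty's Perron Rank \cite{saaty} at $k=1$, with HodgeRank \cite{crawford,jlyy} and Tropical Rank at its two ends. Tran \cite{tran} proposed to compare these methods by optimizing over $k$, and asked whether some objective makes a member with $0<k<\infty$ the best of all ranking methods. Theorem~\ref{thm:oracle} solves the optimization asymptotically for squared error. The infimum is taken after the noise is drawn, so the lower bound applies to every rule for selecting $k$. The rule may depend on $n$, on the data, and on $s$ itself.

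Earlier statistical comparisons keep the method fixed. Crawford and Williams \cite{crawford} showed that the row geometric mean is the maximum likelihood estimator under log-normal errors, and compared it with the eigenvector by simulation. Genest and Rivest \cite{genest} compared the two as the noise tends to zero. The closest results for large $n$ concern the Bradley--Terry--Luce model. There a different spectral method, Rank Centrality, misses the optimal constant for top-item recovery \cite{cgz} and for squared error \cite{gsz}. Our limit for fixed $k$ is a linearization of a familiar kind; compare \cite{fk}, \cite{gsz} and \cite[Proposition 3]{tran}. The new part of Theorem~\ref{thm:oracle} is the bound over all $k$ at once. It includes the ranges where a few entries dominate each row and the linearization fails.

The benchmark for $\rho^*$ is $1/\FI$. Call $T$ \emph{equivariant} if $T(A+[u_i-u_j])=T(A)+u$ modulo constants, as is true of every $\V_k$. The information matrix for $s$ is $\FI\cdot(n\I-\1\1^T)$, where $\I$ is the identity. By the Cram\'er--Rao inequality, an equivariant method has expected loss at least $(1-1/n)/\FI$. Corollary~\ref{cor:mix} below gives equivariant methods whose limiting loss is arbitrarily close to $1/\FI$. Thus HodgeRank loses the amount $\FI-\sigma^{-2}$ of precision, which is positive unless the noise is Gaussian. Our second theorem says how much of it the Perron family can win back.

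\begin{thm}\label{thm:half}
For every density $f$ as above,
\begin{equation}\label{eqn:half}
\frac1{\rho^*}-\frac1{\sigma^2}\;\le\;\frac12\Big(\FI-\frac1{\sigma^2}\Big).
\end{equation}
The constant $\frac12$ cannot be lowered. The densities $f_\beta(x)\propto\exp(-\beta\cosh x)$ satisfy $1/\rho(1)>\FI/2$ for all $\beta>0$, and $\FI\sigma^2\to\infty$ as $\beta\to0$.
\end{thm}

Under $f_\beta$ with $\beta$ small, the limiting loss of Perron Rank is smaller than that of HodgeRank by an arbitrarily large factor, while the loss of Tropical Rank diverges. Rescaling the noise gives the same for any prescribed $k\in(0,\infty)$. So the interior of the family can be far better than both of its ends. Nevertheless, no fixed interior member is asymptotically optimal in this model. For non-Gaussian noise, \eqref{eqn:half} gives $\rho^*>1/\FI$. For Gaussian noise, $\rho(k)=(e^{k^2\sigma^2}-1)/k^2>1/\FI$ for all $k>0$.

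Theorem~\ref{thm:half} also determines all linear inequalities between the statistical efficiencies $x=1/(\FI\sigma^2)$ of HodgeRank and $y=1/(\FI\rho^*)$ of the tuned family. The pair $(x,y)$ lies in the triangle $0\le x\le y\le(1+x)/2$. Gaussian noise gives the vertex $(1,1)$, and $f_\beta$ approaches $(0,\frac12)$. Student's $t_\nu$ has $\rho^*=\sigma^2$ and approaches $(0,0)$ as $\nu\downarrow2$. Hence the triangle is the closed convex hull of the attainable pairs.

Taken together, the two theorems give a sharp limit on what the parameter $k$ can do for score recovery under regular symmetric noise. They concern squared error as $n\to\infty$. We make no claim about ordinal losses, fixed $n$, or noise with infinite Fisher information.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:oracle}}
For matrices, $\|\cdot\|$ is the operator norm. Write $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f)$. The function $\psi:=-f'/f$ is odd, and $\|\psi\|_f^2=\FI$. If $u$ is locally Lipschitz with $u,u'\in L^2(f)$, then $uf$ and $(uf)'$ are integrable, so
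\begin{equation}\label{eqn:parts}
\langle u,\psi\rangle_f=\E u'(\xi).
\end{equation}
By equivariance we may take $s=0$ and $A=Z$.

We begin with fixed $k$. For $\phi\in L^2(f)$ with mean zero, let $\Phi$ be the matrix with zero diagonal and off-diagonal entries $\phi(Z_{ij})$, and put $y(\phi):=\Phi\1/n$. Note that the off-diagonal entries in any one row of $Z$ are i.i.d.\ with density $f$.

\begin{lem}\label{lem:lln}
In probability, $\|\Phi\|/n\to0$, $\|y(\phi)\|_\infty\to0$ and $\|\Pi y(\phi)\|\to\|\phi\|_f$.
\end{lem}

\begin{proof}
Each of the three random quantities is a seminorm in $\phi$, with second moment at most $\|\phi\|_f^2$. It therefore suffices to treat bounded $\phi$. The upper triangular part $U$ of $\Phi$ has independent centered entries, so $\E\|U\|^4\le\E\operatorname{tr}(UU^T)^2=O(n^3)$. The same holds for the lower part, which gives the first limit. The second follows from $\E y_i^4=O(n^{-2})$. For $i\ne j$, conditioning on $Z_{ij}$ gives $\operatorname{Cov}(y_i^2,y_j^2)=O(n^{-4})$. Hence $\|y\|^2$ has variance $O(1/n)$, and its mean is $(1-1/n)\|\phi\|_f^2$. Finally, $\|y\|^2-\|\Pi y\|^2=(\sum_iy_i)^2/n$ has mean $O(1/n)$.
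\end{proof}

When $\rho(k)<\infty$, define $\phi_k(x):=(e^{kx}-M(k))/(kM(k))$, with $\phi_0(x):=x$. This function is convex and has mean zero. Moreover $\|\phi_k\|_f^2=\rho(k)$, and $\langle\phi_k,\psi\rangle_f=1$ by \eqref{eqn:parts}.

\begin{prop}\label{prop:fixed}
If $\rho(k)<\infty$, then $\|\Pi(\V_k(Z)-y(\phi_k))\|\to0$ in probability.
\end{prop}

\begin{proof}
For $k=0$ the difference is zero. Let $k>0$, $M=M(k)$ and $\phi=\phi_k$. Then
$$X:=[e^{kZ_{ij}}]=M(\1\1^T+k\Phi)+(1-M)\I.$$
Write its principal eigenvector as $v=\1+w$ with $w\perp\1$, and let $\lambda$ be the eigenvalue. Pairing reciprocal terms gives $n\lambda=\sum_{i,j}X_{ij}v_j/v_i\ge n^2$. Thus $\mu:=(\lambda-1+M)/M\ge n/M$. The eigenvector equation splits into
$$\mu w=kn\,\Pi y(\phi)+k\,\Pi\Phi w,\qquad \mu=n+\frac kn\1^T\Phi v.$$
By Lemma~\ref{lem:lln}, the first equation shows that $\|w\|$ is bounded in probability. The second then gives $\mu/n\to1$. Returning to the first, $\|w-k\Pi y(\phi)\|\to0$, and so $\|w\|_\infty\to0$. It remains to note that $\|\log(\1+w)-w\|\le\|w\|_\infty\|w\|$ when $\|w\|_\infty\le\frac12$.
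\end{proof}

For the uniform bound we describe the fibers of $\V_k$ one row at a time, as in \cite[Theorem 2]{tran}. Put $m:=n-1$. For $t\in\R^n$ and $0<k<\infty$, let
$$F_i(t,k):=\frac1k\log\Big(\frac1m\sum_{j\ne i}e^{k(Z_{ij}+t_j)}\Big).$$
If $t$ represents $\V_k(Z)$, then the eigenvector equation reads
\begin{equation}\label{eqn:fiber}
F_i(t,k)=t_i+c\quad\text{for all }i,
\end{equation}
with $c=k^{-1}\log((\lambda-1)/m)$. We shall estimate the chance that one row nearly satisfies \eqref{eqn:fiber} for a \emph{deterministic} triple $(t,k,c)$, and then sum over a net of triples. This use of nets and small ball probabilities is borrowed from random matrix theory; see \cite{rv}.

While working with a single row $i$, we write $Z_j=Z_{ij}$ and $F=F_i$, and $j$ runs over the indices other than $i$. The weights $p_j:=\partial F(t,k)/\partial Z_j$ are proportional to $e^{k(Z_j+t_j)}$ and sum to one.

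\begin{lem}\label{lem:ball}
Let $J$ be an interval of finite length $|J|$, and let $F=F(t,k)$.
\begin{enumerate}
\item[(a)] For any deterministic set $H$ of indices, $\E\big[1_J(F)\sum_{j\in H}p_j\big]\le|J|\sqrt{\FI|H|}$.
\item[(b)] For each $\eta>0$ there is a number $a$, depending only on $f$ and $\eta$, such that $\PP(\xi>a)>0$ and $\E\big[1_J(F)\sum_{j:Z_j\ge a}p_j\big]\le\eta|J|\sqrt n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Psi(x)$ be the length of $J\cap(-\infty,x]$, and let $g:\R\to[0,1]$ be Lipschitz. Apply \eqref{eqn:parts} to $\Psi(F)g(Z_j)$ as a function of $Z_j$, and sum over $j\in H$. The variables $(g\psi-g')(Z_j)$ are independent and centered, so
$$\E\Big[1_J(F)\sum_{j\in H}p_jg(Z_j)\Big]=\E\Big[\Psi(F)\sum_{j\in H}(g\psi-g')(Z_j)\Big]\le|J|\sqrt{|H|}\,\|g\psi-g'\|_f.$$
Taking $g=1$ proves (a).

For (b), let $H$ contain all indices. Put $S(x):=\PP(\xi>x)$, so that $S(\xi)$ is uniform on $[0,1]$. For $0<\tau<\frac12$, choose $a$ with $S(a)=\tau$, and set
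$$g:=\min\{1,(2-S/\tau)_+\},\qquad \FI_\tau:=\E[\psi(\xi)^2;\,S(\xi)\le2\tau].$$
Then $g=1$ on $[a,\infty)$ and $\|g\psi\|_f^2\le\FI_\tau$. If $S(x)\le2\tau$, the Cauchy--Schwarz inequality gives $f(x)=\int_x^\infty\psi f\le\sqrt{2\tau\FI_\tau}$. Almost surely, $g'$ equals $f/\tau$ on the set $\{\tau<S<2\tau\}$ and vanishes elsewhere. This set has probability $\tau$, so $\|g'\|_f^2\le2\FI_\tau$. Therefore $\|g\psi-g'\|_f\le3\sqrt{\FI_\tau}$, which tends to $0$ with $\tau$.
\end{proof}

Fix $R>0$ and $0<\delta\le\frac16$. Let $\mathcal T_n$ be the set of $t\in\R^n$ with $\|t\|^2\le R$ and $|\1^Tt|\le\delta\sqrt n$. For $t\in\mathcal T_n$, $0<k<\infty$ and $c\in\R$, define the events
\begin{align*}
D_i&:=\big\{|F_i(t,k)-t_i-c|\le3\delta/\sqrt n\big\},\\
E_i&:=D_i\cap\big\{|F_i(t,k)-F_i(0,k)|>2\delta/\sqrt n\big\}.
\end{align*}

\begin{prop}\label{prop:row}
The following hold uniformly in $i$, $t\in\mathcal T_n$ and $c\in\R$.
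\begin{enumerate}
\item[(i)] For each $\varepsilon>0$ there is a $K$ such that, for all large $n$, $\PP(D_i)\le\varepsilon$ for every $k\ge K$.
\item[(ii)] For each $K$, $\sup_{0<k\le K}\PP(E_i)\to0$ as $n\to\infty$.
\item[(iii)] For each $K$ and $0<r<\rho^*$ there is a $B$ such that, for all large $n$ and every $0<k\le K$,
$$\E\min\{n(F_i(0,k)-c)^2,B\}\ge r.$$
\end{enumerate}
\end{prop}

Part (i) will exclude large $k$. For the remaining $k$, part (ii) lets us replace $F_i(t,k)$ in \eqref{eqn:fiber} by $F_i(0,k)$, which does not involve the unknown $t$. Part (iii) bounds the spread of $F_i(0,k)$ from below. The truncation at $B$ ensures that this bound survives the removal of a few rows.

\begin{proof}[Proof of Proposition \ref{prop:row}]
The event $D_i$ says that $F(t,k)$ lies in a deterministic interval of length at most $n^{-1/2}$.

(i) Take $a$ from Lemma~\ref{lem:ball}(b) with $\eta=\varepsilon/3$. Choose $\gamma>0$ such that $\pi:=\PP(\xi\ge a+3\gamma)>0$. Let $H:=\{j:|t_j|>\gamma\}$, so that $|H|\le R/\gamma^2$. With probability $1-o(1)$, at least $\pi n/2$ indices $j\notin H$ have $Z_j\ge a+3\gamma$. In that case
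$$\sum_{j\notin H,\;Z_j<a}p_j\le\frac{ne^{k(a+\gamma)}}{(\pi n/2)e^{k(a+2\gamma)}}=\frac2\pi e^{-k\gamma}.$$
All other weights are covered by the two parts of Lemma~\ref{lem:ball}. Since the weights sum to one,
$$\PP(D_i)\le\sqrt{\frac{\FI R}{\gamma^2n}}+\frac\varepsilon3+\frac2\pi e^{-k\gamma}+o(1).$$
Choose $K$ with $2e^{-K\gamma}/\pi\le\varepsilon/3$.

(ii) Let $q_j$ be the weights at $t=0$, and let $q_{\max}$ be the largest of them. We have $F(t,k)-F(0,k)=k^{-1}\log\sum_jq_je^{kt_j}$. By Jensen's inequality and $\log x\le x-1$,
$$0\le F(t,k)-F(0,k)-\sum_jq_jt_j\le Ke^{K\sqrt R}\sum_jq_jt_j^2.$$
The right side has mean $O(1/n)$, because $\E q_j=1/m$. Put $\bar t:=m^{-1}\sum_{j\ne i}t_j$, so that $|\bar t|\le(\delta+o(1))/\sqrt n$. Given the unordered values of the $Z_j$, their order is uniformly random. Hence $\sum_jq_jt_j$ has conditional mean $\bar t$ and conditional variance
$$\frac1{m-1}\sum_j\Big(q_j-\frac1m\Big)^2\sum_j(t_j-\bar t)^2\le\frac{R\,q_{\max}}{m-1}.$$
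For any fixed $\theta>0$, Chebyshev's inequality at distance $\delta/(2\sqrt n)$ now gives
$$\PP(E_i,\ q_{\max}\le\theta)\le4R\theta/\delta^2+o(1).$$
On the other hand, $q_{\max}$ belongs to the largest $Z_j$, and $p_j\ge e^{-2K\sqrt R}q_j$. With $\eta$ and $a$ as in Lemma~\ref{lem:ball}(b), it follows that
$$\PP(D_i,\ q_{\max}>\theta)\le\eta\,e^{2K\sqrt R}/\theta+\PP(\xi<a)^m.$$
Let $n\to\infty$, then $\eta\to0$, then $\theta\to0$.

(iii) Suppose not. Then along some sequence $n\to\infty$ there are $B_n\to\infty$, $k_n\in(0,K]$ and $c_n\in\R$ such that $W_n:=\sqrt n(F(0,k_n)-c_n)$ satisfies $\E\min\{W_n^2,B_n\}<r$. The $W_n$ are tight. After passing to a subsequence, $W_n$ converges in law to some $W$ with $\E W^2\le r$, while $k_n\to k\in[0,K]$ and $e^{k_nc_n}\to\Lambda\in[0,\infty]$. Then
$$\frac1m\sum_je^{k_nZ_j}=e^{k_nc_n}e^{k_nW_n/\sqrt n}\longrightarrow\Lambda\quad\text{in probability.}$$
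The left side is at least $\exp(k_n\sum_jZ_j/m)$, so $\Lambda\ge1$.

We claim that $\Lambda$ is finite and at most $M(k)$. Choose $b>0$ with $\PP(|W_n|\le b)\ge\frac12$ for all $n$, and let $0<\theta<1$. Apply Lemma~\ref{lem:ball}(b) with $t=0$, $J=c_n+n^{-1/2}[-b,b]$ and $\eta=\theta/(8b)$. By Markov's inequality, with probability at least $\frac14$ the indices with $Z_j\ge a$ carry total weight at most $\theta$. On that event,
$$(1-\theta)\frac1m\sum_je^{k_nZ_j}\le\frac1m\sum_{j:Z_j<a}e^{k_nZ_j}.$$
The right side is an average of uniformly bounded independent terms. It converges in probability to the finite number $\E[e^{k\xi};\,\xi<a]\le M(k)$. As $\theta$ is arbitrary, the claim follows.

Next put $Y_n(x):=(e^{k_n(x-c_n)}-1)/k_n$. The sum
$$\frac1{\sqrt m}\sum_jY_n(Z_j)=\frac{\sqrt m}{k_n}\big(e^{k_nW_n/\sqrt n}-1\big)$$
converges in law to $W$. Let $\xi'$ be an independent copy of $\xi$. The differences $\Delta_n:=Y_n(\xi)-Y_n(\xi')$ converge pointwise to $\Delta:=(e^{k\xi}-e^{k\xi'})/(k\Lambda)$, read as $\xi-\xi'$ if $k=0$. Taking squared moduli of characteristic functions gives
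$$\big(\E\cos(u\Delta_n/\sqrt m)\big)^m\longrightarrow|\E e^{\sqrt{-1}\,uW}|^2\ge1-u^2r.$$
For small $u$, Fatou's lemma and the inequality $1-x\le-\log x$ yield
$$\frac{u^2}2\E\Delta^2\le\liminf_n\, m\,\E\big[1-\cos(u\Delta_n/\sqrt m)\big]\le-\log(1-u^2r).$$
Letting $u\to0$, we get $\frac12\E\Delta^2\le r$. In particular $M(2k)<\infty$. Since $\Lambda\le M(k)$, we conclude that $\rho(k)\le\frac12\E\Delta^2\le r<\rho^*$, a contradiction.
\end{proof}

The rows of $Z$ are dependent, but each of the independent variables $Z_{ij}$, $i<j$, enters only two of them. Finner's inequality \cite{finner} therefore gives
\begin{equation}\label{eqn:finner}
\E\prod_{i=1}^nG_i\le\prod_{i=1}^n(\E G_i^2)^{1/2}
\end{equation}
whenever each $G_i\ge0$ is a function of row $i$. Tail bounds for families with this kind of dependence are developed in \cite{glss}.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
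Lemma~\ref{lem:lln} and Proposition~\ref{prop:fixed} give the limit for fixed $k$, and hence the upper bound on $\inf_kL_n(k)$. Since $L_n$ is almost surely continuous on $[0,\infty]$, it suffices to prove the lower bounds for $0<k<\infty$.

\smallskip\noindent\emph{The net.}
Fix $R$ and $\delta$ as above. Let $\mathcal N_n$ be the set of triples $(t,k,c)$ with
$$t\in\mathcal T_n\cap\frac{\delta}{\sqrt n}\Z^n,\qquad k\in n^{-3}\Z\cap(0,n],\qquad c\in n^{-1}\Z\cap[-3n,3n].$$
There are $O(n^6)$ pairs $(k,c)$. The number of $z\in\Z^n$ with $\delta^2\|z\|^2\le Rn$ is at most $(e^R\sum_{l\in\Z}e^{-\delta^2l^2})^n$. Hence $|\mathcal N_n|\le C^n$ for some $C=C(R,\delta)$. Say that a triple \emph{fits} if all of its events $D_1,\dots,D_n$ occur.

Since $n^2\PP(|\xi|>n)\to0$, the event $\max|Z_{ij}|\le n$ has probability tending to one. We claim that on this event, for large $n$, any $k'\in(0,\infty)$ with $L_n(k')\le R$ gives rise to a fitting triple in $\mathcal N_n$ with $k\ge\min\{k',n\}$.

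Indeed, let $t':=\Pi\V_{k'}(Z)$, and take $c'$ from \eqref{eqn:fiber}. Then $|Z_{ij}+t'_j|\le2n$ and $|c'|\le3n$. Round $t'$ and $c'$ toward zero, and $\min\{k',n\}$ upward, to obtain a triple in $\mathcal N_n$. The function $F_i$ is $1$-Lipschitz in $t$ for the maximum norm, so rounding $t'$ changes $F_i-t_i$ by at most $2\delta/\sqrt n$. As for $k$, we have
$$k^2\,\partial_kF_i=\sum_jp_j\log(mp_j)\in[0,\log n].$$
This quantity tends to $0$ with $k$. Its derivative is $k$ times the variance of the numbers $Z_{ij}+t_j$ under the weights $p_j$, so it is at most $4n^2k$. Thus $0\le\partial_kF_i\le\min\{2n^2,k^{-2}\log n\}$. Changing $k'$ and $c'$ therefore costs $O(n^{-1}\log n)$, which proves the claim.

\smallskip\noindent\emph{Large $k$.}
Take $K$ from Proposition~\ref{prop:row}(i) with $\varepsilon=(2C)^{-2}$. By \eqref{eqn:finner}, a given triple with $k\ge K$ fits with probability at most $(2C)^{-n}$. So with probability at least $1-2^{-n}$, no such triple in $\mathcal N_n$ fits. This proves the last assertion of the theorem.

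\smallskip\noindent\emph{Bounded $k$.}
Now let $0<R<\rho^*$. Choose $\delta$ and $r$ such that
$$R':=(\sqrt R+6\delta)^2<r<\rho^*.$$
Take $C$ and $K$ as above, then $B$ from Proposition~\ref{prop:row}(iii), and put $\alpha:=\delta^2/B$. Consider the triples in $\mathcal N_n$ with $k\le K$.

By Proposition~\ref{prop:row}(ii), their events $E_i$ have probability at most some $\varepsilon_n\to0$. Apply \eqref{eqn:finner} to each set of at least $\alpha n$ rows. The probability that at least $\alpha n$ of the $E_i$ occur for some triple is then at most $C^n2^n\varepsilon_n^{\alpha n/2}$, which tends to $0$.

Next let $G_i:=\min\{n(F_i(0,k)-c)^2,B\}$, so that $\E G_i\ge r$. By \eqref{eqn:finner} and Hoeffding's lemma, $\E\exp(-u\sum_i(G_i-\E G_i))\le\exp(nu^2B^2/4)$ for $u>0$. Hence
$$\PP\Big(\sum_iG_i\le R'n\Big)\le\exp\big(-n(r-R')^2/B^2\big).$$
The $G_i$ do not depend on $t$, so here the union bound has only $O(n^6)$ terms.

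Thus, with probability tending to one, every triple with $k\le K$ has $\sum_iG_i>R'n$, and fewer than $\alpha n$ of its events $E_i$ occur. Suppose such a triple fits. The definitions of $D_i$ and $E_i$ give
$$\sqrt{G_i}\le\sqrt n\,|t_i|+5\delta+\sqrt B\,1_{E_i}.$$
By Minkowski's inequality, $(n^{-1}\sum_iG_i)^{1/2}\le\sqrt R+5\delta+\sqrt{\alpha B}=\sqrt{R'}$, a contradiction. So with probability tending to one no triple in $\mathcal N_n$ fits, and $\inf_kL_n(k)\ge R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:half}}
The Cauchy--Schwarz inequality gives $\langle\phi,\psi\rangle_f^2\le\FI\|\phi\|_f^2$ for all $\phi\in L^2(f)$. For convex $\phi$ it can be improved.

\begin{prop}\label{prop:convex}
If $\phi:\R\to\R$ is convex, lies in $L^2(f)$ and has mean zero, then
$$\langle\phi,\psi\rangle_f^2\le\frac12\Big(\frac1{\sigma^2}+\FI\Big)\|\phi\|_f^2.$$
\end{prop}

Only the odd part of $\phi$ correlates with $\psi$, while the even part just adds variance. To improve on HodgeRank, the odd part must be nonlinear. Convexity forces the even part to be at least as large as this nonlinearity, and this is the source of the factor $\frac12$.

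\begin{proof}[Proof of Proposition \ref{prop:convex}]
Let $\phi_e$ and $\phi_o$ be the even and odd parts of $\phi$. The function $\phi_e$ is continuous and has mean zero, so it vanishes at some $x_0>0$. Put $b:=\phi_o(x_0)/x_0$. The convex function $d(x):=\phi(x)-bx$ vanishes at $\pm x_0$. It is therefore nonpositive on $[-x_0,x_0]$ and nonnegative outside. Consequently
\begin{equation}\label{eqn:chord}
\phi_e(x)^2-(\phi_o(x)-bx)^2=d(x)d(-x)\ge0\quad\text{for all }x.
\end{equation}
By \eqref{eqn:parts}, $\langle x,\psi\rangle_f=1$. So we may write $\psi=x/\sigma^2+\psi^\perp$ and $\phi_o=\kappa x+\phi^\perp$, with $\psi^\perp$ and $\phi^\perp$ orthogonal to $x$. Then $\|\psi^\perp\|_f^2=\FI-\sigma^{-2}$. By \eqref{eqn:chord}, $\|\phi_e\|_f\ge\|\phi_o-bx\|_f\ge\|\phi^\perp\|_f$, and hence
$$\|\phi\|_f^2\ge\kappa^2\sigma^2+2\|\phi^\perp\|_f^2.$$
Since $\psi$ is odd, the Cauchy--Schwarz inequality gives
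$$\langle\phi,\psi\rangle_f^2=\big(\kappa+\langle\phi^\perp,\psi^\perp\rangle_f\big)^2\le\big(\kappa^2\sigma^2+2\|\phi^\perp\|_f^2\big)\Big(\frac1{\sigma^2}+\frac12\|\psi^\perp\|_f^2\Big).$$
The last two displays prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Proposition~\ref{prop:convex} applied to $\phi_k$ gives $1/\rho(k)\le\frac12(\sigma^{-2}+\FI)$ whenever $\rho(k)<\infty$. This proves \eqref{eqn:half}.

For $f=f_\beta$ we have $\psi=\beta\sinh$. Thus $\FI=\beta^2\E\sinh^2\xi$, while \eqref{eqn:parts} gives $\FI=\E\psi'(\xi)=\beta M(1)$. It follows that $\E\sinh^2\xi=M(1)^2/\FI$. Since $M(2)=1+2\E\sinh^2\xi$,
$$\rho(1)=\frac2\FI+\frac1{M(1)^2}-1<\frac2\FI.$$
Also, $\FI=\beta\E\cosh\xi\ge\E|\psi(\xi)|=2f_\beta(0)$. A density bounded by $f_\beta(0)$ has variance at least $1/(12f_\beta(0)^2)$. Therefore
$$\FI\sigma^2\ge\frac1{6f_\beta(0)}=\frac16\int_\R e^{-\beta(\cosh x-1)}\,dx\longrightarrow\infty\quad\text{as }\beta\to0.$$
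Together with \eqref{eqn:half}, this shows that $(1/\rho^*-\sigma^{-2})/(\FI-\sigma^{-2})\to\frac12$.
\end{proof}

Finally, we check that the missing precision is available to other methods. Averaging several Perron Ranks does not break the bound, but allowing negative coefficients can.

\begin{cor}\label{cor:mix}
Let $\varepsilon>0$. All limits below are in probability.
\begin{enumerate}
\item[(a)] Any fixed convex combination of finitely many $\V_k$ with $\rho(k)<\infty$ has limiting precision at most $\frac12(\sigma^{-2}+\FI)$.
\item[(b)] If $M(k)<\infty$ for some $k>0$, then some fixed affine combination of finitely many $\V_k$, depending on $f$, has limiting loss below $1/\FI+\varepsilon$.
\item[(c)] Without any exponential moment assumption, some equivariant method, depending on $f$, has limiting loss below $1/\FI+\varepsilon$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\sum_la_l=1$ and $\rho(k_l)<\infty$. By Lemma~\ref{lem:lln} and Proposition~\ref{prop:fixed}, the loss of $\sum_la_l\V_{k_l}$ tends to $\|\phi\|_f^2$, where $\phi=\sum_la_l\phi_{k_l}$ satisfies $\langle\phi,\psi\rangle_f=1$. If all $a_l\ge0$, then $\phi$ is convex, and Proposition~\ref{prop:convex} gives (a).

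For (b), choose $k_0>0$ with $M(2k_0)<\infty$. Suppose that $u\in L^2(f)$ has mean zero and is orthogonal to $\phi_k$ for all $0<k<k_0$. The function $z\mapsto\E[u(\xi)e^{z\xi}]$ is analytic in the strip $|\operatorname{Re}z|<k_0$ and vanishes on $(0,k_0)$. So the Fourier transform of $uf$ vanishes, and $u=0$. Hence $\psi/\FI$ is a limit in $L^2(f)$ of finite sums $\phi=\sum_la_l\phi_{k_l}$. Along such a sequence $\sum_la_l=\langle\phi,\psi\rangle_f\to1$, so we may rescale to make $\sum_la_l=1$. Since $\|\psi/\FI\|_f^2=1/\FI$, this proves (b).

For (c) we use the classical one-step correction; see \cite{bickel}. Approximating $\psi/\FI$, choose an odd, smooth, compactly supported $\phi$ with $\E\phi'(\xi)=\langle\phi,\psi\rangle_f=1$ and $\|\phi\|_f^2<1/\FI+\varepsilon$. With $h:=A\1/n$, the method
$$T_i(A):=h_i+\frac1n\sum_{j\ne i}\phi(A_{ij}-h_i+h_j)$$
is equivariant. Take $A=Z$, so that $h=y(\phi_0)$. Since $\sum_jh_j=0$, Taylor's theorem gives
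$$T_i-y_i(\phi)=-\frac1n\sum_{j\ne i}(\phi'(Z_{ij})-1)(h_i-h_j)+O\big(h_i^2+\|h\|^2/n\big).$$
By Lemma~\ref{lem:lln}, applied to $\phi'-1$ and to $\phi_0$, the vector on the right tends to zero in norm. So the loss of $T$ tends to $\|\phi\|_f^2$.
\end{proof}

For the densities $f_\beta$, the left eigenvector supplies all of the missing precision. The method $\frac12(\V_1(A)-\V_1(-A))$ is the logarithm of the geometric mean of the right and inverse left principal eigenvectors, studied for other reasons in \cite{fj}. Apply Proposition~\ref{prop:fixed} to $Z$ and to $-Z$. The even part of $\phi_1$ cancels, and the loss tends to $\E\sinh^2\xi/M(1)^2=1/\FI$.

\begin{thebibliography}{99}

\bibitem{abg} M.~Akian, R.~Bapat and S.~Gaubert. Asymptotics of the Perron eigenvalue and eigenvector using max-algebra. \emph{C. R. Acad. Sci. Paris S\'er. I} 327 (1998), 927--932.

\bibitem{bickel} P.~J.~Bickel. One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70 (1975), 428--434.

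\bibitem{cgz} P.~Chen, C.~Gao and A.~Y.~Zhang. Partial recovery for top-$k$ ranking: optimality of MLE and sub-optimality of spectral method. arXiv:2006.16485.

\bibitem{crawford} G.~Crawford and C.~Williams. A note on the analysis of subjective judgment matrices. \emph{J. Math. Psych.} 29 (1985), 387--405.

\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20 (1992), 1893--1901.

\bibitem{fk} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1 (1981), 233--241.

\bibitem{fj} S.~Furtado and C.~R.~Johnson. Analysis of natural cardinal ranking vectors for pairwise comparisons and the universal efficiency of the Perron geometric mean. arXiv:2408.00454.

\bibitem{gsz} C.~Gao, Y.~Shen and A.~Y.~Zhang. Uncertainty quantification in the Bradley--Terry--Luce model. arXiv:2110.03874.

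\bibitem{glss} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. arXiv:1205.1478.

\bibitem{genest} C.~Genest and L.-P.~Rivest. A statistical look at Saaty's method of estimating pairwise preferences expressed on a ratio scale. \emph{J. Math. Psych.} 38 (1994), 477--496.

\bibitem{jlyy} X.~Jiang, L.-H.~Lim, Y.~Yao and Y.~Ye. Statistical ranking and combinatorial Hodge theory. \emph{Math. Program.} 127 (2011), 203--244.

\bibitem{rv} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218 (2008), 600--633.

\bibitem{saaty} T.~L.~Saaty. A scaling method for priorities in hierarchical structures. \emph{J. Math. Psych.} 15 (1977), 234--281.

\bibitem{nmt} N.~M.~Tran. Pairwise ranking: choice of method can produce arbitrarily different rank order. arXiv:1103.1110.

\bibitem{tran} N.~M.~Tran. HodgeRank is the limit of Perron Rank. arXiv:1201.4632.

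\end{thebibliography}
\end{document}
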